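# Which Invariant Graph Networks Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai and Wang (2022) showed that, for some weights, an Invariant Graph Network (IGN) run on 0-1 graphs sampled from a graphon does not converge to its continuous counterpart. We ask which IGNs do converge, and find that the answer is governed by the activation function.

For piecewise linear activations, and for Lipschitz real-analytic ones, an IGN of any order, depth and width converges if and only if its continuous version depends on the graphon only through the degree function. A convergent IGN of this kind cannot even approximate one round of message passing. For ReLU we prove a sharp quantitative form: with bounded order, width and weights, separating two given block models with equal degrees at limiting error $\delta$ takes depth $\Theta(\log(1/\delta))$.

In contrast, if the activation is a nonlinear polynomial on some interval, as hard-swish is, every $k$-IGN can be replaced by a convergent $k$-IGN with identical outputs on all simple graphs.

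## 1. Introduction

Invariant Graph Networks (Maron et al., 2019) alternate equivariant linear maps on tensors with entrywise activations, and become universal as the tensor order grows. Cai and Wang (2022) associated to each IGN $\Phi_d$ a continuous network $\Phi_c$ acting on graphons, and proved convergence when edge weights are observed. When only the 0-1 adjacency matrix is observed, they exhibited weights for which convergence fails. They recovered it for a subclass by first estimating the edge probabilities, and proposed looking for equally powerful variants that converge.

Their counterexample applies a nonlinearity directly to an entry of the adjacency matrix. One might hope that better weights avoid this, or that the errors of different channels can be made to cancel. This leads to our question: *what can an IGN compute if it is required to converge on 0-1 inputs?*

The question cannot be settled one layer at a time, because cancellation does occur. A linear combination of squares gives the product $W(u,v)X(v)$, whose average converges. Averaging can also create squares from piecewise linear functions, since $\int_0^1\mathrm{ReLU}(t-y)\,dy=t^2/2$ for $t\in[0,1]$.

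**Contributions.** We classify the convergent IGNs for two families of activations, which between them contain ReLU, leaky ReLU, tanh, sigmoid, softplus, GELU and SiLU. They are exactly the networks that see only degrees and node signals (Theorem 1). Raising the tensor order gains nothing.

For analytic activations, a network that sees more than degrees fails to converge outside a nowhere dense set of graphons (Theorem 2). For piecewise linear activations, we prove a local version and a robust version of the classification (Theorem 3).

We then give three ways to restore convergence (Theorem 4). These yield a dichotomy for piecewise polynomial activations, and show that the depth lower bound from Theorem 3 is tight.

## 2. Related Work

Convergence of spectral GNNs on graphon samples was established by Ruiz et al. (2020) and Keriven et al. (2020). We use the sampling model of the latter, in the dense form studied by Cai and Wang (2022).

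The closest work is that of Herbst and Jegelka (2025). They trace non-convergence to the cut-norm discontinuity of entrywise nonlinearities, and observe that typical higher-order networks are discontinuous. They also show that such networks remain transferable, through a different, cut-continuous extension to graphons. Our classification concerns all choices of weights, including those designed to cancel the discontinuities.

Another line of work obtains cut continuity by changing the architecture. It uses homomorphism densities (Maehara and NT, 2019), message-passing nonlinearities at order two (Levin et al., 2025), or tensor contractions (Yao et al., 2026). Theorem 1 shows that some change is necessary. Theorem 4(a), which shares with these works the idea of multiplying by edge weights exactly, shows that changing the scalar activation is sufficient at every order.

Several of our tools are known. Writing networks as terms follows Geerts and Reutter (2022) and Adam-Day et al. (2024). The evaluation in Section 3.3 is a graphon form of the "controllers" of Adam-Day et al. (2025), and we claim no novelty for Lemma 1. We also use the squaring network of Yarotsky (2017), and the fact that ReLU networks are differences of convex functions (Zhang et al., 2018).

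## 3. Preliminaries

### 3.1 Notations

**Inputs.** An *input* is a pair $(W,X)$ of a graphon $W:[0,1]^2\to[0,1]$ and a measurable signal $X:[0,1]\to[-1,1]^d$. The distance between inputs is $\|W-W'\|_1+\|X-X'\|_1$, with the maximum norm on $\mathbb R^d$. Topological notions refer to this distance unless we mention the cut norm, $\|U\|_\square=\sup_{S,S'}|\int_{S\times S'}U|$.

The *degree function* is $d_W(u)=\int W(u,v)\,dv$. An input is an *$m$-chessboard* if it is constant on the blocks given by $m$ equal intervals.

**Sampling.** Draw $u_1,\dots,u_n$ independently and uniformly from $[0,1]$. Node $i$ has signal $X(u_i)$. Distinct nodes $i,j$ are joined independently with probability $W(u_i,u_j)$.

### 3.2 Invariant Graph Network

We use the normalized layers of Cai and Wang (2022), with biases. Each basis map selects a slice of a tensor, averages over some axes, aligns and replicates the result along output axes, and pads with zeros. The continuous network $\Phi_c$ has integrals in place of averages.

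A network has order $k\ge2$, depth $T$, at most $w$ channels per layer, and coefficients bounded in absolute value by $A_2$. Its output is a scalar unless stated otherwise. All activations are Lipschitz, and different channels may use different ones. Our negative results assume one of the following.

**(PL)** All activations are piecewise linear with finitely many pieces.

**(AN)** All activations are real-analytic on $\mathbb R$.

We write $\Lambda$ for any constant bounded by $C^T$, where $C$ depends only on $k,w,A_2$ and the set of activations. Its value may change from line to line.

Sampled graphs have no loops, so we give $W$ to $\Phi_c$ with its diagonal set to zero. The negative results are not caused by this convention, since Lipschitz graphons that vanish on the diagonal are dense.

**Definition 1.** $\Phi$ *converges at* $(W,X)$ if the output of $\Phi_d$ on the $n$-node sample tends to $\Phi_c(W,X)$ in probability. It is *degree-determined* if $\Phi_c(W,X)=\Phi_c(W',X)$ whenever $d_W=d_{W'}$ almost everywhere.

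### 3.3 The Limit on Sampled Graphs

A *term* is built from the atoms $1$, $X_c(x_i)$ and $E(x_i,x_j)$, $i\ne j$, by linear combinations, activations, and averages $\mathrm{Av}_{x_j}$.

A *model* $\mathcal M=(L,R,Q,X)$ consists of a bounded symmetric kernel $L$, a real number $R$, a graphon $Q$ and a signal $X$. It describes edge weights $L+R\cdot\mathrm{Ber}(Q)$.

Give each free variable a position $u_i$, and each pair of free variables a bit $g_{ij}$. The value $\tau^{\mathcal M}(u,g)$ of a term is defined recursively:

- $X_c(x_i)$ has value $X_c(u_i)$, and $E(x_i,x_j)$ has value $L(u_i,u_j)+Rg_{ij}$.
- Linear combinations and activations act on values.
- $\mathrm{Av}_{x_j}$ takes the expectation over a uniform $u_j$ and conditionally independent bits $g_{ij}\sim\mathrm{Ber}(Q(u_i,u_j))$.

**Lemma 1.** *Every IGN has a term $F$ without free variables such that:*

*(a) $\Phi_c(W,X)=F^{(W,0,0,X)}$.*

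*(b) On the $n$-node weighted sample from $\mathcal M$, we have $\mathbb E|\Phi_d-F^{\mathcal M}|=O(n^{-1/2})$, uniformly in $Q$.*

*(c) $F^{(L,R,Q,X)}$ is cut-norm continuous in $Q$.*

*(d) $|F^{(L,R,Q,X)}-F^{(L',R,Q',X')}|\le\Lambda(\|L-L'\|_1+|R|\,\|Q-Q'\|_1+\|X-X'\|_1)$.*

On 0-1 samples, $\Phi_d$ therefore tends to $\Phi^*(W,X):=F^{(0,1,W,X)}$. The network converges precisely on the closed set where $\Phi_c=\Phi^*$. Its *limiting error* is
$$\mathrm{err}(\Phi)=\sup_{W,X}|\Phi_c(W,X)-\Phi^*(W,X)|.$$
See Appendix A for the proof.

## 4. Stability under Degree-Preserving Switches

Consider a step input with finitely many *types* $z$, of masses $p_z>0$, with signal values $x_z$ and symmetric matrix $M$. Norms of matrices are those of the associated step kernels. Put $\chi_z=\mathbf 1_z/p_z$ and $\xi\vee\zeta=\xi\otimes\zeta+\zeta\otimes\xi$.

**Definition 2.** A *switch* is a matrix
$$S(a,a';b,b')=(\chi_a-\chi_{a'})\vee(\chi_b-\chi_{b'}).$$
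The distance between two types is
$$\mathrm{dist}(a,a')=|x_a-x_{a'}|+\sum_zp_z|M_{az}-M_{a'z}|.$$

A switch has zero degree function and $\|S\|_1\le8$. Conversely, fix a type $1$. Every symmetric $H$ with zero degree function satisfies
$$H=\tfrac12\sum_{a,b}p_ap_bH_{ab}\,S(a,1;b,1),\tag{1}$$
because the terms arising from the subtracted $\chi_1$ sum to zero.

For $M$ with entries in $(\ell,\ell+R)$, let
$$f_{\ell,R}(M)=F^{(\ell,\,R,\,(M-\ell)/R,\,X)}.$$
This is the limiting output when edge weights take the values $\ell$ and $\ell+R$ and have mean $M$. In particular, $f_{0,1}=\Phi^*$.

**Proposition 1 (Switch stability).** *Let $S=S(a,a';b,b')$. Suppose that along the segment from $M$ to $M+tS$, all entries lie in $(\ell,\ell+R)$ and $\mathrm{dist}(a,a')+\mathrm{dist}(b,b')\le\kappa$. Then*
$$|f_{\ell,R}(M+tS)-f_{\ell,R}(M)|\le\Lambda|t|\kappa/R.$$

The constant does not depend on $\ell$, $R$, the masses, or the number of types. We will make $R$ large under (AN), and $\kappa$ small under (PL). The proof is in Appendix B.

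## 5. Convergent IGNs See Only Degrees

All proofs for this section are in Appendix C.

### 5.1 The Classification

**Theorem 1.** *For an IGN satisfying (PL) or (AN), the following are equivalent.*

*(i) $\Phi$ converges at every Lipschitz input.*

*(ii) For every $X$, the map $\Phi_c(\cdot,X)$ is cut-norm continuous.*

*(iii) $\Phi$ is degree-determined.*

By (ii) and Lemma 1(c), such a $\Phi_c$, unless degree-determined, is not the limit of any other IGN either. Edge probability estimation therefore cannot be replaced by extra layers.

The restriction also applies to node-level outputs, with the error measure of Cai and Wang.

**Corollary 1.** *Let $\Phi$ satisfy (PL) or (AN) and have node-level output. Suppose that $\frac1n\sum_i|(\Phi_d)_i-\Phi_c(W,X)(u_i)|^2\to0$ in probability for every Lipschitz input. Then $\Phi_c(W,X)=\Phi_c(W',X)$ almost everywhere whenever $d_W=d_{W'}$.*

For example, let $X$ be $1$ and $-1$ on the two halves of $[0,1]$, and let $W_\pm=(1\pm X\otimes X)/2$. Both graphons have degree $1/2$, and their normalized adjacency operators send $X$ to $\pm X$. Any network as in Corollary 1 has $L^2$ error at least $1$ on one of these two targets. Without the convergence requirement, IGNs approximate spectral GNNs arbitrarily well (Cai and Wang, 2022).

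### 5.2 Analytic Activations

**Theorem 2.** *Assume (AN) and fix a signal $X$. If $\Phi$ converges at $(W,X)$ for all $W$ in a nonempty open set, then $\Phi_c(W,X)$ depends only on $d_W$ on the whole space of graphons.*

Convergence lets us add small mean-zero noise to the edge weights without changing the output. Analytic continuation extends this to noise of any amplitude $R$. Proposition 1 then applies with $R\to\infty$.

### 5.3 Piecewise Linear Activations

**Theorem 3.** *Assume (PL), and let $d_W=d_{W'}$.*

*(a) If $\Phi$ converges on an open ball containing $(W,X)$ and $(W',X)$, then $\Phi_c(W,X)=\Phi_c(W',X)$.*

*(b) If both inputs are $m$-chessboards, then*
$$|\Phi_c(W,X)-\Phi_c(W',X)|\le C^T\,\mathrm{err}(\Phi)^{1/9},$$
*where $C$ depends only on $m,k,w,A_2$ and the set of activations.*

The idea is to connect the given types by long chains of new types of tiny total mass. A switch then splits into many switches between neighboring types. By Proposition 1, each of these has a small effect on $\Phi^*$. The derivatives of $\Phi_c$, however, stay close to a finite set whose size does not depend on the chain length. A quantity that moves in small steps while staying close to such a set cannot move far.

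## 6. Restoring Convergence

**Theorem 4.** *Let $\Phi$ be a $k$-IGN with activation $\sigma$.*

*(a) Suppose $\sigma$ is a polynomial of degree at least two on some interval. There is a $k$-IGN $\Psi$ with activation $\sigma$ that converges at every input, and satisfies $\Psi_d=\Phi_d$ on all simple graphs with signals in $[-1,1]^d$.*

*(b) Suppose $\sigma=\mathrm{ReLU}$. There is a ReLU $(k+1)$-IGN $\Psi$ with one extra signal channel $V$ such that $\Psi_c=\Psi^*=\Phi^*(W,X)$ whenever $V$ is uniformly distributed on $[0,1]$.*

*(c) Suppose $\sigma=\mathrm{ReLU}$ and $0<\delta<1/2$. There is a ReLU $k$-IGN $\Psi$ of depth $O(\log(1/\delta))$, with width and coefficients bounded independently of $\delta$, such that $\Psi_c$ and $\Psi^*$ are uniformly within $\delta$ of $\Phi^*$.*

Theorems 1 and 4(a) settle every Lipschitz activation with finitely many polynomial pieces. If all pieces are linear, convergence leaves only degrees. Otherwise it costs no expressive power on simple graphs.

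Part (b) separates our two assumptions. A suitable auxiliary signal repairs ReLU, whereas by Theorem 2 no signal repairs an analytic activation.

**Corollary 2.** *Fix chessboard inputs $(W,X)$ and $(W',X)$ with $d_W=d_{W'}$, such that some simple graph has different homomorphism densities in $W$ and $W'$. Fix sufficiently large $k,w,A_2$. As $\delta\to0$, the least depth of a ReLU IGN with*
$$|\Phi_c(W,X)-\Phi_c(W',X)|\ge1\quad\text{and}\quad\mathrm{err}(\Phi)\le\delta$$
*is $\Theta(\log(1/\delta))$.*

See Appendix D for the proofs.

## 7. Conclusion

With piecewise linear or Lipschitz analytic activations, the failure found by Cai and Wang affects every IGN that sees more than degrees. A single nonlinear polynomial piece in the activation removes the obstruction.

Our classification does not cover ELU, or networks that mix activations from (PL) and (AN). We have not tried to optimize the exponent $1/9$.

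## A. Missing Proofs from Section 3

**Proof of Lemma 1.** *(a) and (b).* For each single-channel tensor $Y$ in the network and each partition $\pi$ of its axes, we construct a term $\tau_{Y,\pi}$ with one variable per block. At tuples whose equality pattern is exactly $\pi$, it will have two properties:

- The continuous entry of $Y$ equals the value of $\tau_{Y,\pi}$ in the model $(W,0,0,X)$.
- On a sample from $\mathcal M$, the discrete entry differs by $O(n^{-1/2})$ in mean from $\tau_{Y,\pi}^{\mathcal M}$, evaluated at the positions and bits of the tuple.

The input tensors are given by atoms or by zero. Linear combinations, biases and Lipschitz activations preserve both properties. Slicing, alignment, replication and padding make each output entry zero or a copy of an input entry, in a way determined by its pattern.

It remains to average over one axis. Apply $\mathrm{Av}$ to the term in which that axis forms its own block. In the continuous network, the new position is almost surely distinct from the others. In the discrete network, coinciding indices contribute $O(1/n)$. Replace the other summands by their term values, at mean cost $O(n^{-1/2})$. Given the positions and bits of the remaining tuple, these values are bounded and i.i.d., with mean the value of the averaged term. The variance bound completes the induction.

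Up to renaming variables, this construction has at most $wT\,\mathrm{bell}(k)$ activation subterms. Every subterm has at most $k$ free variables.

*(c).* By (b), it suffices to prove continuity of $\mathbb E\Phi_d$ for fixed $n$. This expectation is
$$\sum_g\int\psi_g(u)\prod_{i<j}Q(u_i,u_j)^{g_{ij}}(1-Q(u_i,u_j))^{1-g_{ij}}\,du,$$
where the $\psi_g$ are bounded and do not depend on $Q$. If $\psi_g$ is the indicator of a box, replacing $Q$ by $Q'$ in one factor changes the integral by at most $\|Q-Q'\|_\square$. Linear combinations of such indicators are dense in $L^1$, and this approximation is uniform in $Q$.

*(d).* Induction on terms gives
$$\text{flipping one bit of }g\text{ changes }\tau^{\mathcal M}(u,g)\text{ by at most }\Lambda|R|.\tag{2}$$
Now bound $\int\max_g|\tau^{\mathcal M}-\tau^{\mathcal M'}|\,du$ by induction. Atoms contribute at most $\|L-L'\|_1$ or $\|X-X'\|_1$. By (2), changing the bit probabilities in an average adds at most $\Lambda|R|\,\|Q-Q'\|_1$. Each layer multiplies the accumulated bound by a bounded factor. ∎

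## B. Missing Proofs from Section 4

**Proof of Proposition 1.** Values of terms depend only on the types $z=(z_i)$ of the free variables and on the bits $g$. We first claim that, with $g$ fixed,
$$\text{changing one }z_i\text{ from }b\text{ to }b'\text{ changes }\tau\text{ by at most }\Lambda\,\mathrm{dist}(b,b').\tag{3}$$
Edge atoms do not change, and signal atoms change by at most $|x_b-x_{b'}|$. In an average whose new variable has type $y$, one bit probability changes by $|M_{by}-M_{b'y}|/R$. By (2), this adds at most $\Lambda\sum_yp_y|M_{by}-M_{b'y}|$. Thus (3) follows by induction.

Write $S=\xi\vee\zeta$, with $\xi=\chi_a-\chi_{a'}$ and $\zeta=\chi_b-\chi_{b'}$. Let $\tau_s$ be the value of $\tau$ for the matrix $M+sS$, and set
$$\Delta_\tau=\mathbb E_z\max_g|\tau_s(z,g)-\tau_0(z,g)|,$$
where the $z_i$ are independent with law $p$. We show that $\Delta_\tau\le\Lambda|s|\kappa/R+O(s^2)$ as $s\to0$. The implied constant may depend on the model.

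Atoms have $\Delta_\tau=0$. Linear combinations and activations preserve the form of the bound.

Let $\tau=\mathrm{Av}_{x_j}\rho$. Replacing $\rho_s$ by $\rho_0$ costs at most $\Delta_\rho$. What remains is the effect of changing the bit probabilities, which is a polynomial in $s$. Give $x_j$ type $y$, and let $D_i(y)$ be the expected change in $\rho_0$ when $g_{ij}$ goes from $0$ to $1$. Here the other new bits have their laws at $s=0$. The linear part of the polynomial is
$$\frac sR\sum_i\sum_yp_yS_{z_iy}D_i(y)=\frac sR\sum_i\Big[\xi(z_i)\big(D_i(b)-D_i(b')\big)+\zeta(z_i)\big(D_i(a)-D_i(a')\big)\Big].$$
By (2) and (3),
$$|D_i(b)-D_i(b')|\le\Lambda\,\mathrm{dist}(b,b')+\Lambda\sum_{i'\ne i}|M_{z_{i'}b}-M_{z_{i'}b'}|.$$
The right side depends on neither $g$ nor $z_i$, and its mean is at most $\Lambda\,\mathrm{dist}(b,b')$. Also $\mathbb E|\xi(z_i)|\le2$. The terms containing $\zeta$ are treated in the same way, which proves the bound on $\Delta_\tau$.

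Apply this bound to $F$ at each point of the segment. The function $s\mapsto f_{\ell,R}(M+sS)$ is Lipschitz, and its derivative is bounded almost everywhere by $\Lambda\kappa/R$. Integration finishes the proof. ∎

## C. Missing Proofs from Section 5

We use two standard approximations.

*Averaging.* Averaging an input over dyadic blocks gives chessboards that converge to it. This operation preserves equality of degree functions.

*Rounding.* For a chessboard $W$, there are $\{0,1\}$-valued graphons $W_n$ with $\|W_n-W\|_\square\to0$ and $\|d_{W_n}-d_W\|_\infty\to0$. To obtain them, refine the partition and round the blocks independently, subject to symmetry. Then apply Hoeffding's inequality and a union bound. In particular, $\{0,1\}$-valued graphons are dense in cut norm.

### C.1 Proof of Theorem 2

Choose $W^0$ in the open set, with values bounded away from $0$ and $1$. Fix $r\ge2$ and put $L_s=(1-s)W^0-sr$. We claim that for every real $s$ and every graphon $Q$,
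$$F^{(L_s+2srQ,\,0,\,0,\,X)}=F^{(L_s,\,2sr,\,Q,\,X)}.\tag{4}$$

For small $|s|$, the kernel $L_s+2srQ$ is a graphon in the open set, whatever $Q$ is. The left side then equals $\Phi^*(L_s+2srQ,X)$, so both sides are cut-norm continuous in $Q$. They agree when $Q$ is $\{0,1\}$-valued, because the bits are then deterministic. This proves (4) for small $|s|$.

Both sides are real-analytic in $s$. To see this, fix a compact interval. By induction, each subterm extends holomorphically to a complex neighborhood of it, with the neighborhood and a bound uniform in $(u,g)$. Atoms are affine in $s$, and the measures in the averages do not depend on $s$. At an activation, Cauchy's estimate lets us shrink the neighborhood until all arguments lie in a region where the activation has a bounded holomorphic extension. Hence (4) holds for all $s$.

Taking $s=1$ gives
$$\Phi_c(W,X)=F^{(-r,\,2r,\,(W+r)/(2r),\,X)}.$$
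Let $W,W'$ be chessboards with equal degrees, and let $\bar X$ be a chessboard signal. On a common partition, (1) connects $W$ to $W'$ by finitely many multiples of switches. This path does not depend on $r$, and its entries lie in $(-r,r)$ for large $r$. Lemma 1(d) and Proposition 1 give
$$|\Phi_c(W,X)-\Phi_c(W',X)|\le\Lambda\|X-\bar X\|_1+O(1/r).$$
Let $r\to\infty$, and then $\bar X\to X$. Averaging extends the conclusion to all $W,W'$ with equal degrees. ∎

### C.2 Proof of Theorem 3

Assume (PL). For fixed types, masses and signals, write $f(M)$ for the value of $\Phi_c$. It is a piecewise linear function on the space of all real symmetric matrices. In this subsection, $C$ may also depend on $m$.

**Lemma 2 (Few derivatives).** *Suppose that types $1,\dots,m$ each have mass $(1-\theta)/m$, and that there are any number of further types. There is a set $\mathcal G\subset\mathbb R$ with $|\mathcal G|\le C^T$ such that, for almost every $M$ and all types $z,z'$, the derivative $\partial_{\chi_z\vee\chi_{z'}}f(M)$ is within $\Lambda\theta$ of $\mathcal G$.*

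*Proof.* Outside finitely many hyperplanes, every subterm at every assignment of types is locally affine in $M$. Each activation multiplies the differential of its argument by one of its finitely many slopes. If the argument is locally constant, choose any of these slopes.

Unfold $F$ into a tree with distinct bound variables. For a leaf $\lambda=E(x_i,x_j)$, let $c_\lambda$ and $\pi_\lambda$ be the products of the coefficients and of the slopes on its path to the root. The chain rule gives
$$\partial_Hf=\sum_\lambda c_\lambda\,\mathbb E[\pi_\lambda H_{z_iz_j}],$$
where the $O(kT)$ variables bound on the path receive independent types with law $p$. Moreover, $\sum_\lambda|c_\lambda|\sup|\pi_\lambda|\le\Lambda$.

For $H=\chi_z\vee\chi_{z'}$, the expectation equals
$$\mathbb E[\pi_\lambda\mid z_i=z,\ z_j=z']+\mathbb E[\pi_\lambda\mid z_i=z',\ z_j=z].$$
Replace the law of every other variable by the uniform law on $[m]$. Each replacement has total variation distance $\theta$, so the derivative changes by at most $\Lambda\theta$.

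The resulting number is a fixed function of a table of slopes. The table has one entry for each activation subterm, up to renaming, and each assignment of its free variables to the $m+2$ symbols $1,\dots,m,z,z'$. It has at most $wT\,\mathrm{bell}(k)(m+2)^k$ entries, so there are at most $C^T$ possible tables. ∎

**Lemma 3.** *The function $f$ is a difference of two convex functions, each $\Lambda$-Lipschitz for $\|\cdot\|_1$.*

*Proof.* Each activation is an affine function plus a finite combination of shifted ReLUs. Inductively write every subterm as a difference $\tau_+-\tau_-$ of convex functions of $M$. Negative coefficients exchange the two parts, averages act on each part, and
$$\mathrm{ReLU}(\tau-c)=\max(\tau_+-c,\tau_-)-\tau_-.$$
Consider the Lipschitz constants of the parts as maps into $L^1$ of the free variables. Each layer multiplies them by a bounded factor. ∎

**Lemma 4.** *Suppose a real sequence has steps of size at most $\varepsilon$ and stays within $\varepsilon$ of a set of $K$ points. Then its endpoints differ by at most $3K\varepsilon$.*

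*Proof.* The intervals of radius $3\varepsilon/2$ around the $K$ points cover the interval between the endpoints. ∎

**Proposition 2.** *Let $(W,X)$ and $(W',X)$ be $m$-chessboards with equal degrees, and let $N\ge8$ be an integer. Suppose $|\Phi_c-\Phi^*|\le\delta$ at all inputs within distance $8/N$ of the segment joining them. Then*
$$|\Phi_c(W,X)-\Phi_c(W',X)|\le C^T(N^{-1}+\delta N^8).$$

*Proof.* **First step: insert chains.** Apply $y\mapsto(1-4/N)y+2/N$ to the entries of both graphons, and call the resulting matrices $M$ and $M+H$. Then $H$ has zero degree function and entries in $[-1,1]$.

From the $a$-th interval, cut out new types $z_{a,1},\dots,z_{a,N-1}$, each of mass $1/(mN^2)$. The new types have total mass $\theta=(N-1)/N^2$. Set $z_{a,0}=a$ and $z_{a,N}=1$. Attach to $z_{a,i}$ the probability vector
$$\nu_{z_{a,i}}=(1-i/N)e_a+(i/N)e_1\in\mathbb R^m.$$
Give type $z$ the signal $\sum_a\nu_z(a)x_a$, and define
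$$\widehat M_{zz'}=\nu_z^\top M\nu_{z'},\qquad \widehat H_{zz'}=\nu_z^\top H\nu_{z'}.$$
From now on, $f$ and all switches refer to this enlarged set of types.

Let $P=\widehat M+s\widehat H+Z$. Here $s$ is uniform on $[0,1]$, and $Z$ is an independent symmetric matrix whose entries on and above the diagonal are independent and uniform on $[-1/N,1/N]$.

**Second step: switches between neighbors.** Fix $a,b\in[m]$, and put
$$S_{ij}=S(z_{a,i-1},z_{a,i};z_{b,j-1},z_{b,j}),\qquad t=\frac1{4m^2N^8}.$$
The matrix $tS_{ij}$ has at most four nonzero entries up to symmetry, each at most $1/(2N^4)$ in absolute value. Along the segment from $P$ to $P+tS_{ij}$:

- all entries lie in $(0,1)$;
- the input is within $8/N$ of the original segment;
- neighboring types on a chain are at distance at most $6/N$.

Proposition 1 for $\Phi^*=f_{0,1}$, together with the hypothesis, gives
$$\frac{|f(P+tS_{ij})-f(P)|}{t}\le\frac\Lambda N+\frac{2\delta}t.\tag{5}$$

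To pass to derivatives, let $h$ be either convex function from Lemma 3, and put $\psi(P)=h(P+tS_{ij})-h(P)$. By convexity, almost surely
$$0\le\frac{\psi(P)}t-\partial_{S_{ij}}h(P)\le\frac{\psi(P)-\psi(P-tS_{ij})}t.$$
We have $|\psi|\le\Lambda t$, and the laws of $P$ and $P-tS_{ij}$ are at total variation distance at most $N^{-3}$. The right side therefore has mean at most $\Lambda N^{-3}$. Summing these errors over the $N^2$ pairs $(i,j)$ and using (5), we obtain
$$\mathbb E\max_{i,j}|\partial_{S_{ij}}f(P)|\le\Lambda/N+8m^2N^8\delta.\tag{6}$$

**Third step: the full switch.** Let $K=|\mathcal G|$ and
$$\varepsilon=\max_{i,j}|\partial_{S_{ij}}f(P)|+4\Lambda\theta,$$
with $\Lambda$ as in Lemma 2. Every switch is a signed sum of four directions from that lemma. Hence every derivative of $f$ along a switch lies within $\varepsilon$ of a fixed set of at most $K^4$ numbers.

Let $U_{ij}$ be the derivative at $P$ along $S(a,z_{a,i};b,z_{b,j})$. Then $U_{ij}-U_{i-1,j}$ is the derivative along $S(z_{a,i-1},z_{a,i};b,z_{b,j})$. As a sequence in $j$, it starts at zero and has steps $\partial_{S_{ij}}f(P)$. Lemma 4 gives
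$$|U_{iN}-U_{i-1,N}|\le3K^4\varepsilon.$$
A second application, to the sequence $i\mapsto U_{iN}$, gives $|U_{NN}|\le9K^8\varepsilon$. By (6),
$$\mathbb E|\partial_{S(a,1;b,1)}f(P)|\le C^T(N^{-1}+\delta N^8).\tag{7}$$

**Fourth step: integrate.** By (1), the matrix
$$H^\circ=\frac1{2m^2}\sum_{a,b\in[m]}H_{ab}\,S(a,1;b,1)$$
equals $(1-\theta)^{-2}H$ on pairs of original types, and is zero elsewhere. Thus $\|\widehat H-H^\circ\|_1\le4\theta$. Since $f$ is $\Lambda$-Lipschitz, the bound (7) also holds in the direction $\widehat H$, after increasing $C$. Finally,
$$\mathbb E\,\partial_{\widehat H}f(P)=\mathbb E\big[f(\widehat M+\widehat H+Z)-f(\widehat M+Z)\big].$$
By Lemma 1(d), the right side is within $\Lambda/N$ of $\Phi_c(W',X)-\Phi_c(W,X)$. ∎

**Proof of Theorem 3.** For (a), sufficiently fine averages of the two inputs lie in the ball, and so does a neighborhood of the segment between them. Apply Proposition 2 with $\delta=0$ and let $N\to\infty$. Then let the averages converge to the inputs.

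For (b), put $\delta=\mathrm{err}(\Phi)$. The case $\delta=0$ follows from (a). If $0<\delta\le8^{-9}$, take $N=\lceil\delta^{-1/9}\rceil$. For larger $\delta$, use Lemma 1(d). ∎

### C.3 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Lipschitz inputs are dense, so (i) says that $\Phi_c=\Phi^*$ everywhere. This implies (ii) by Lemma 1(c), and implies (iii) by Theorem 2 or Theorem 3(a).

The functions $\Phi_c$ and $\Phi^*$ always agree on $\{0,1\}$-valued graphons. These are dense in cut norm, so (ii) implies (i).

Now assume (iii). Let $W$ be a chessboard with roundings $W_n$, and fix $\eta\in(0,1)$. Put $e_n=(1-\eta)(d_W-d_{W_n})$. For large $n$ we have $\|e_n\|_\infty\le\eta/6$, and then
$$(1-\eta)W_n(u,v)+\eta/2+e_n(u)+e_n(v)-\textstyle\int e_n$$
is a graphon within $\eta$ of $W_n$. It has the same degree function as $(1-\eta)W+\eta/2$. Hence $|\Phi_c(W_n,X)-\Phi_c(W,X)|\le\Lambda\eta$ for large $n$. Since $\eta$ is arbitrary,
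$$\Phi_c(W,X)=\lim_n\Phi_c(W_n,X)=\lim_n\Phi^*(W_n,X)=\Phi^*(W,X).$$
Density of chessboards gives (i). ∎

**Proof of Corollary 1.** Let $B>0$ bound $|\Phi_c|$. Put $\rho(t)=|t|$ under (PL), and $\rho(t)=\sqrt{1+t^2}-1$ under (AN). Add a signal channel $V$, carried through the layers by identity activations. Let $\Theta$ be the network that averages $\rho(\Phi/B-V)$ over the nodes.

By the hypothesis and the law of large numbers, $\Theta$ converges at every Lipschitz input. By Theorem 1, it is degree-determined. Choose $V=\Phi_c(W,X)/B$. Then $\Theta_c$ vanishes at $W$, and hence at $W'$. Since $\rho$ is positive away from zero, $\Phi_c(W',X)=\Phi_c(W,X)$ almost everywhere. ∎

## D. Missing Proofs from Section 6

**Proof of Theorem 4.** We first construct a network $\Psi^0$ of order $k$ that may use entrywise products. Lower-order tensors are carried by replication.

For each order-$r$ tensor $Y$ of $\Phi$, and each assignment $g$ of bits to pairs of its axes, $\Psi^0$ holds a tensor $Y^g$. For the adjacency channel, $Y^g$ is the constant $g_{12}$. For signal channels and biases, $Y^g=Y$. Linear combinations and activations act separately for each $g$. Slicing, alignment, replication and padding act as in $\Phi$, with the bits reindexed along with the axes. Two axes identified by a slice receive bit $0$.

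Only averaging is changed. If $Y'(\mathbf i)=\frac1n\sum_jY(\mathbf i,j)$ with $\mathbf i=(i_1,\dots,i_r)$, set
$$Y'^{\,g}(\mathbf i)=\frac1n\sum_j\sum_{h\in\{0,1\}^r}\omega_h(\mathbf i,j)\,Y^{(g,h)}(\mathbf i,j).\tag{8}$$
The weight $\omega_h(\mathbf i,j)$ is the probability of $h$ in the following experiment. For each distinct value $v$ among $i_1,\dots,i_r$, draw one independent $\mathrm{Ber}(A_{vj})$ bit, where $A$ is the input matrix, and copy it to all positions holding $v$. This weight is a polynomial in the entries $A_{i_sj}$ and the indicators $\mathbf 1[i_s=i_{s'}]$. The indicators are available as biases.

On a simple graph, $\omega_h$ selects the true adjacency pattern. By induction, $Y^g(\mathbf i)=Y(\mathbf i)$ whenever $g$ is the adjacency pattern of $\mathbf i$. Therefore $\Psi^0_d=\Phi_d$.

On a graphon, the integral form of (8) is the rule for $\mathrm{Av}$ in the model $(0,1,W,X)$. Consider a tuple with equality pattern $\pi$, and bits $g$ that come from a simple graph on its distinct entries. By induction, $Y^g$ equals the value of $\tau_{Y,\pi}$ in that model. Consequently,
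$$\Psi^0_c=\Phi^*=(\Psi^0)^*.$$

Products reduce to squares through $4st=(s+t)^2-(s-t)^2$. Bounding the gates one at a time gives an interval $[-B,B]$ containing all arguments of these squares, in the discrete, continuous and limiting evaluations. It remains to implement squaring on this interval.

*(a).* If $\sigma$ has degree $D\ge2$ on an interval, a $(D-2)$-fold finite difference with small step has degree exactly two on a subinterval. An affine change of argument gives a linear combination $q$ of $\sigma$-units that has degree exactly two on $[-B,B]$. Then $q(t)+q(-t)-2q(0)$ is a nonzero multiple of $t^2$. Other channels pass through a layer as products with $1$.

*(b).* For $|t|\le B$ and uniformly distributed $V$,
$$t^2=2B^2\int_0^1\mathrm{ReLU}\big(|t|/B-V(v)\big)\,dv.$$
This uses one additional axis. It involves no edge at the new variable, so it holds for values of terms in every model. Both $\Psi^0_c$ and $(\Psi^0)^*$ are therefore preserved. Other channels pass through as $t=\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)$.

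*(c).* Let $\varphi(t)=2\min(t,1-t)$. Yarotsky (2017) shows that $t-\sum_{j=1}^J4^{-j}\varphi^{\circ j}(t)$ is within $4^{-J-1}$ of $t^2$ on $[0,1]$. This function has a ReLU network of depth $O(J)$ with bounded width and coefficients. Apply it to $|t|/(B+1)$, rescale, and substitute it for each square in $\Psi^0$.

There are a fixed number of gates, all Lipschitz on the relevant ranges. For large $J$, the output therefore changes by $O(4^{-J})$, uniformly over graphs and graphons. Taking $J=O(\log(1/\delta))$ proves (c). ∎

**Proof of Corollary 2.** Theorem 3(b) gives $1\le C^T\delta^{1/9}$, which is the lower bound.

For the upper bound, let $G$ be a simple graph whose densities in $W$ and $W'$ differ. Average
$$\mathrm{ReLU}\Big(\sum_{ij\in E(G)}A_{v_iv_j}-|E(G)|+1\Big)$$
over all tuples $v$. This is a ReLU IGN whose limit $\Phi^*$ is the homomorphism density of $G$. Scale it so that its limits at $W$ and $W'$ differ by $2$, and apply Theorem 4(c) with $\delta/2$. ∎
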